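# The Dimension of a Family of Functions under a Metric

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Trailing Digits: An Example
3. Preliminaries
4. Dimension and Learnability
5. The Two Kinds of Metric
6. Length Preserving Functions
7. Conclusion
8. References

## Abstract

Natarajan defined the dimension of a family of functions as the number of examples needed to name its members. We apply this definition to the finite subsets of an arbitrary domain, allow a name to be accurate to within a given tolerance, and ask for which metrics a family is learnable exactly when its dimension is finite. This holds if and only if, for some positive radius, the balls of the metric space have bounded cardinality. In particular it holds for the discrete metric, where the dimension is within a constant factor of the DS dimension, and it fails on the unit interval. In every metric, a family is learnable if and only if its dimension on $m$ points is $O(\log m)$. Finally, we give families of $n$-bit functions that are learnable from a number of examples independent of $n$, yet have dimension $n^{3/5-o(1)}$. This construction comes from the grid Ramsey problem.

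## 1. Introduction

This paper compares the number of random examples needed to learn a function with the number of chosen examples needed to name it. The second quantity is the *dimension* of [Natarajan 1987]. There, an ordering is a rule that turns a set of examples into a consistent member of the family. Its width is the number of examples needed to reach every member, and the dimension is the least possible width. Natarajan showed that a family of length preserving functions is learnable exactly when its dimension is polynomial. He remarked that other metrics on the values could be treated in the same way. For continuous spaces, where one example may hold infinitely many bits, he gave up this dimension in favour of shattering.

The definition still makes sense on each finite subset of the domain, whatever the values may be. We therefore ask:

*For which metrics on the values is learnability equivalent to a bound on the dimension of all finite restrictions?*

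Call a metric space *thin* if there are $\delta>0$ and $K<\infty$ such that every closed ball of radius $\delta$ has at most $K$ points. Our main result, Theorems 3 and 4, is that the equivalence holds precisely for the thin spaces. Any set with the discrete metric is thin, so examples of infinite length are no obstacle in themselves. An interval of the real line is not thin.

We also find what replaces finiteness in general. In any metric, a learnable family has dimension $O(\log m)$ on $m$ points at every tolerance, and an unlearnable family has dimension $\Omega(m)$ at some tolerance (Theorem 2). For families learnable from $s$ examples, the largest growth is $\Theta(s\log m)$ in every space that is not thin.

We then return to functions on $n$-bit strings, with the values read as numbers. Under the discrete metric, the number of examples needed for learning is at least proportional to the dimension. Under the numerical metric it can be constant while the dimension is $n^{3/5-o(1)}$ (Theorem 5). The families involved have superpolynomially many well separated members, as a function of the numbers of points and values. Thus no polynomial bound of Sauer's type follows from learnability under a metric.

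For boolean functions, Natarajan's dimension has reappeared in machine teaching as the saturating matching number, which is at most the Vapnik-Chervonenkis dimension [Mansouri et al. 2022, Simon & Telle 2025]. Under the discrete metric, learnability is characterized by the DS dimension [Daniely & Shalev-Shwartz 2014, Brukhim et al. 2022]. Our comparison of the two dimensions, Theorem 1, is a short deduction from a lemma of [Hanneke et al. 2026]. For real values, learnability from exact examples has been characterized through one-inclusion graphs [Attias et al. 2023].

The closest other notion is sample compression, where the decoder does not know the finite set of points. An ordering does know it, so lower bounds for orderings are more demanding. Learnability is equivalent to sublinear compression [David et al. 2016], and finite fat-shattering dimension gives approximate compression of bounded size [Hanneke et al. 2019, Aiyer et al. 2026]. Families of DS dimension $d$ may require compression sets of size $\Omega(d\log m)$ [Pabbaraju 2024, 2026]. Those families do not answer our question: by Theorem 1 they have dimension at most $d$, whatever metric is put on their values.

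## 2. Trailing Digits: An Example

An exact real value can carry a message in its trailing digits [Bartlett et al. 1996]. The learner reads the message but does not have to predict it, as with the privileged information of [Vapnik & Vashist 2009].

**Example:** Fix a random tournament on $m$ players, and give each player an arbitrary bit. Define a real function on the players as follows. The leading digit of $f(x)$ is the bit of $x$. Far to the right, $f(x)$ lists the bits of all the players that $x$ beats. This gives $2^m$ functions.

In any set of players, at most one is beaten by none of the others. So every leading digit but one can be read from the other examples in the set. It follows that $h$ random examples suffice for expected error $1/h$, however large $m$ is.

On the other hand, any $w$ players leave about $m2^{-w}$ others unbeaten, and their values say nothing about the bits of those others. The choice of the $w$ players conveys only about $w\log m$ further bits. To name every function, $w$ must be nearly $\log m$. •

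Under the discrete metric the learner would have to predict the messages too, and this family would be hard to learn. Section 5 makes the example precise and shows that it can be built in every space where the equivalence fails.

## 3. Preliminaries

Let $(Y,\rho)$ be a metric space. A *family* $F$ is a nonempty set of functions from a set $U$ to $Y$. An *example* for $f$ is a pair $(x,f(x))$. For finite $X\subseteq U$, we identify the restriction $f|X$ with its set of examples, and write $F|X$ for the family of restrictions. Logarithms are to base 2.

An *ordering* $O$ of $F|X$ takes any set of examples on $X$ that is consistent with some member of $F|X$, and returns such a member. Its *$\gamma$-width* is the least $w$ such that every $f\in F|X$ has a set $S$ of at most $w$ of its examples with

$$\rho\big(O(S)(x),f(x)\big)\le\gamma\quad\text{for all }x\in X.$$

Let $\dim_\gamma(F|X)$ be the least $\gamma$-width of an ordering, and put

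$$D_\gamma(m)=\max_{|X|\le m}\dim_\gamma(F|X),\qquad D_\gamma=\sup_m D_\gamma(m).$$

We say $F$ has *finite dimension* if $D_\gamma<\infty$ for every $\gamma>0$. For the discrete metric and $\gamma<1$, the quantity $\dim_\gamma$ is Natarajan's dimension, with the understanding that a function is named by its own examples.

A *learner* maps finite sequences of examples to functions $g:U\to Y$. The *$\gamma$-error* of $g$, for target $f$ and distribution $P$, is $P\{x:\rho(g(x),f(x))>\gamma\}$. The family is *learnable* if for every $\gamma>0$ and $h\ge1$, some learner and sample size give expected $\gamma$-error at most $1/h$ for all $f\in F$ and all $P$. By Markov's inequality this is equivalent to the usual definition with a confidence parameter. Let $s_\gamma$ be the least positive sample size that achieves expected $\gamma$-error at most $1/8$.

We take distributions to be finitely supported, to avoid questions of measurability. We do not require $g\in F$, since that would exclude learnable families even under the discrete metric [Daniely & Shalev-Shwartz 2014].

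A *predictor* $A$ takes a set of examples and one further point, and returns a value. It makes a *$\gamma$-mistake* at $x\in X$, for target $f$, if

$$\rho\big(A(f|(X-x),\,x),\,f(x)\big)>\gamma .$$

The following is the leave-one-out argument of [Haussler et al. 1994].

**Lemma 1:** Suppose a predictor makes at most $k$ $\gamma$-mistakes for every $f\in F$ and every $X$ with $|X|\le t+1$. Then $t$ examples suffice for expected $\gamma$-error at most $k/(t+1)$.

**Proof:** Return the known value at a point already seen, and use the predictor elsewhere. Given $t+1$ independent points, at most $k$ of the $t+1$ choices of a test point lead to an error. By symmetry, the last point does so with probability at most $k/(t+1)$. •

Given finitely many weighted values in $Y$, a *$\gamma$-centre* is a point of $Y$ that has more than half the weight within distance $\gamma$. Any two $\gamma$-centres are within $2\gamma$ of each other.

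A *pseudo-cube* on a finite set $X$ is a finite nonempty set $H$ of functions on $X$ such that, for every $f\in H$ and $x\in X$, some member of $H$ differs from $f$ at $x$ and nowhere else. The dimension $DS(F)$ is the supremum of the sizes of the sets $X$ for which $F|X$ contains a pseudo-cube.

We use three published results.

**Fact A** [Hanneke et al. 2026; stated as the Spanning Lemma in Pabbaraju 2026]. Let $H$ be a finite family on a finite set, with $DS(H)\le d$. Every map $H\to\mathbb R$ is a linear combination of maps that each depend only on the values at some $d$ or fewer points.

**Fact B** [Hall 1948]. A possibly infinite collection of finite sets has distinct representatives if, for every finite $j$, any $j$ of the sets have at least $j$ elements in their union.

For the third, the *grid graph* on $[M]\times[M]$ joins two vertices when they share a row or a column. In an edge colouring, a rectangle is *alternating* if each of its two pairs of parallel sides is monochromatic. Let $G(q)$ be the least $M$ for which every colouring with $q$ colours has an alternating rectangle.

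**Fact C** [Conlon et al. 2015]. For some $c>0$ and all large $q$,

$$\log G(q)\ge c(\log q)^{5/2}/\sqrt{\log\log q}.$$

## 4. Dimension and Learnability

### 4.1 The Discrete Metric

**Lemma 2:** Let $H$ be a pseudo-cube on $t$ points, and let $w\ge0$. The number of sets of at most $w$ examples that are consistent with some member of $H$ is at most $8^w(5/8)^t|H|$.

**Proof:** A set of $i$ examples that is consistent with one member is consistent with at least $2^{t-i}$ members. This follows by downward induction on $i$, since the consistent members take at least two values at any further point. Hence any $i$ points carry at most $2^{i-t}|H|$ such sets. For $i\le w$ we have $2^i\le 8^w4^{-i}$, so the total is at most

$$8^w2^{-t}|H|\sum_{i=0}^t\binom ti4^{-i}=8^w(5/8)^t|H|.\quad\bullet$$

**Theorem 1:** Under the discrete metric, for $0<\gamma<1$,

$$0.226\,DS(F)\le D_\gamma\le DS(F).$$

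**Proof:** Suppose $F|X$ contains a pseudo-cube $H$, with $|X|=t$, and has an ordering of width $w$. Different members of $H$ are named by different sets. Lemma 2 gives $8^w\ge(8/5)^t$, so $w\ge0.226\,t$.

For the upper bound, let $d=DS(F)<\infty$, let $X$ be finite, and let $H$ be any finite subfamily of $F|X$. To a set $S$ of at most $d$ examples, associate the map $H\to\{0,1\}$ that indicates consistency with $S$. By Fact A these maps span $\mathbb R^H$, so at least $|H|$ of them are nonzero. Fact B now assigns to each $f\in F|X$ a set $S_f$ of at most $d$ of its examples, with all these sets distinct. Put $O(S_f)=f$, and let $O$ return any consistent member on other sets. •

Under this metric, a family of positive DS dimension needs $\Theta(h(DS(F)+\log h))$ examples for error and failure probability $1/h$ [Pabbaraju 2026]. By Theorem 1, Natarajan's dimension may replace the DS dimension in this formula.

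### 4.2 Arbitrary Metrics

An ordering gives a predictor by exponential weighting, in the manner of [Littlestone & Warmuth 1994]. The one difficulty is that the name of the target may include the example to be predicted.

**Lemma 3:** Suppose $D_\gamma(m)\le w$, where $1\le w\le m$. Then some predictor makes at most $4w\log(em/w)$ $2\gamma$-mistakes on every set of at most $m$ points.

**Proof:** For each such set $X$, fix an ordering $O$ of $\gamma$-width at most $w$. Let $f$ be the target. For $I\subseteq X$ with $|I|\le w$, put

$$g_I=O(f|I),\qquad E_I=\{x\in X:\rho(g_I(x),f(x))>\gamma\}.$$

To predict at $x$, give the value $g_I(x)$ the weight $2^{-|E_I-x|}$, for each $I$ not containing $x$. Return a $\gamma$-centre if there is one, and any value otherwise. This uses only $x$ and $f|(X-x)$.

Let $Z=\sum_I2^{-|E_I|}$, and let $\pi(I)=2^{-|E_I|}/Z$. Some $E_I$ is empty, so $Z\ge1$. Put

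$$a_x=\pi\{I:x\in E_I\},\qquad b_x=\pi\{I:x\in I\}.$$

In the vote at $x$, the values within $\gamma$ of $f(x)$ have weight at least $Z(1-a_x-b_x)$. The others have weight at most $2Za_x$. So if $3a_x+b_x<1$, then $f(x)$ is a $\gamma$-centre and there is no $2\gamma$-mistake at $x$. The number of mistakes is therefore at most

$$\sum_x(3a_x+b_x)\le3\,\mathbb E_\pi|E_I|+w.$$

The entropy of $\pi$ equals $\mathbb E_\pi|E_I|+\log Z$. There are at most $(em/w)^w$ sets $I$, so $\mathbb E_\pi|E_I|\le w\log(em/w)$. The bound follows. •

The converse uses the standard boosting argument [Freund 1995, Moran & Yehudayoff 2016], with centres in place of the medians of [Hanneke et al. 2019].

**Lemma 4:** Let $s=s_\gamma<\infty$ and $|X|=m$. Put $T=\lfloor2\log m\rfloor+1$ and $a=sT$. If $m\ge5a^2$, then $\dim_{4\gamma}(F|X)\le3a$.

**Proof:** Fix $f$. For every distribution on $X$, some sequence of $s$ examples gives a hypothesis of $\gamma$-error at most $1/8$. By the minimax theorem, there is a distribution on such sequences under which the hypothesis errs at each given point with probability at most $1/8$. Draw $T$ sequences independently. At a given point, at least half of the hypotheses err with probability at most $2^T8^{-T/2}<1/m$. So there is a sequence $\sigma_f\in X^a$ whose $T$ consecutive pieces give hypotheses having $f(x)$ as a $\gamma$-centre at every $x\in X$.

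We next replace sequences by sets. The entries of a sequence in $X^a$ lie in at least

$$\binom{m-a}{2a}\ge(2a)^{2a}\ge(3a)^a$$

subsets of $X$ of size $3a$. Each such subset contains the entries of exactly $(3a)^a$ sequences. By Fact B, there is an injection $\phi$ that sends each sequence to a set of size $3a$ containing its entries.

Given examples on $\phi(\sigma)$, recover $\sigma$, run the learner on its $T$ pieces, and choose a $\gamma$-centre $u(x)$ at each point. Let $O$ return a consistent member of $F|X$ that is everywhere within $2\gamma$ of $u$. Whenever a step is impossible, let $O$ return any consistent member.

On the input $f|\phi(\sigma_f)$, every step is possible, because $f$ is within $2\gamma$ of $u$. The output is then within $4\gamma$ of $f$. •

**Theorem 2:** In any metric space, the following are equivalent.

(a) $F$ is learnable.

(b) $D_\gamma(m)=O(\log m)$ for every $\gamma>0$.

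(c) $\liminf_{m\to\infty}D_\gamma(m)/m=0$ for every $\gamma>0$.

Moreover, $D_{4\gamma}(m)\le7s_\gamma\log m$ for all $m$ above a bound depending only on $s_\gamma$.

**Proof:** Lemma 4 applies to all sets larger than a bound depending on $s_\gamma$. On a smaller set, the dimension is at most the size of the set. This proves the last assertion, and shows that (a) implies (b). Clearly (b) implies (c).

Assume (c), and put $w=\max(1,D_\gamma(m))$. By Lemmas 3 and 1, a sample of size $m-1$ gives expected $2\gamma$-error at most $4(w/m)\log(em/w)$. This is arbitrarily small for suitable $m$, which proves (a). •

In particular, finite dimension always implies learnability. It remains to decide when the converse holds.

## 5. The Two Kinds of Metric

### 5.1 Thin Spaces

**Theorem 3:** Suppose every closed ball of radius $\delta$ in $Y$ has at most $K$ points. Let $\gamma>0$ and $\eta=\min(\gamma,\delta)/K$. Then every family with values in $Y$ satisfies

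$$D_\gamma\le9\,s_{\eta/2}\,(5+\log K).$$

**Proof:** Join two values if their distance is at most $\eta$, and call the connected components *clusters*. A connected set of $K+1$ values would lie in a ball of radius $K\eta\le\delta$. So every cluster has at most $K$ values, and diameter at most $\gamma$. Values in different clusters are more than $\eta$ apart. Hence any value within $\eta/2$ of $y$ determines the cluster of $y$.

Let $\bar f(x)$ be the cluster of $f(x)$, and let $\bar F=\{\bar f:f\in F\}$. We first show that

$$D_\gamma\le DS(\bar F).\tag{1}$$

By Theorem 1, $\bar F|X$ has an ordering $\bar O$ that names every member exactly, with width at most $DS(\bar F)$. Given examples $S$, replace their values by clusters to get $\bar S$. Return a member of $F|X$ consistent with $S$, choosing one whose cluster function is $\bar O(\bar S)$ if possible. When $S$ consists of the examples for $f$ at the points that name $\bar f$, the output has the same clusters as $f$. This proves (1).

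Now assume $s=s_{\eta/2}$ is finite, and let $H\subseteq\bar F|X$ be a pseudo-cube, with $|X|=t$. For each member of $H$, choose a function in $F$ that induces it. Run the learner under the uniform distribution on $X$. By averaging, there is a single sequence $\sigma\in X^s$ on which the mean $\eta/2$-error over the chosen functions is at most $1/8$. By Markov's inequality, for at least a third of these functions the learner errs on at most $3t/16$ points.

For such a function $f$, record two things:

(a) the examples for $\bar f$ at the points of $\sigma$ and at the points where the learner errs;

(b) the position of $f(x)$ within its cluster, for each entry $x$ of $\sigma$.

The record determines the learner's input, and so its output. The output determines $\bar f$ at every point not listed in (a). Thus the record determines $\bar f|X$. Counting records by Lemma 2,

$$|H|/3\le K^s\,8^{\,s+3t/16}\,(5/8)^t\,|H|.$$

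Taking logarithms,

$$t\,\big(\log(8/5)-9/16\big)\le s(3+\log K)+\log3 .$$

The coefficient of $t$ exceeds $1/9$, so $t\le9s(5+\log K)$. With (1), the theorem follows. •

### 5.2 Spaces That Are Not Thin

Both of our lower bounds use the following device. A *refutation system of index $k$* consists of a finite set $X$, a collection $\mathcal V$ of subsets of $X$, and a finite set of messages. For each $V\in\mathcal V$, every point $x\notin V$ carries a message $\mu(x,V)$. Each pair $(x,\mu)$ determines a subset of $X$, whose points it is said to *refute*. We require, for every $V\in\mathcal V$:

(R1) No point outside $V$ refutes a point of $V$.

(R2) Among any $k+1$ points outside $V$, one refutes another.

Let $C\subseteq Y$ be a set large enough to encode the messages, and let $b\in Y-C$. Define

$$f_V(x)=\begin{cases}b&\text{if }x\in V,\\ \text{the element of }C\text{ encoding }\mu(x,V)&\text{if }x\notin V.\end{cases}$$

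**Lemma 5:** Suppose $C$ has diameter at most $\alpha$, and all its points are more than $\beta$ from $b$.

(a) The family $\{f_V\}$ has a predictor that makes at most $k$ $\alpha$-mistakes on every subset of $X$. It is exactly right at the points of $V$.

(b) If $\dim_\beta\{f_V\}\le w$, then at least $|\mathcal V|$ sets of at most $w$ examples are consistent with members of the family.

**Proof:** Predict a fixed element of $C$ if some example refutes the point, and predict $b$ otherwise. By (R1), this is exactly right on $V$. Outside $V$, an $\alpha$-mistake occurs only at a point that no other point of the subset refutes. By (R2), there are at most $k$ such points. This proves (a).

For $V\ne V'$, the functions $f_V$ and $f_{V'}$ differ by more than $\beta$ somewhere. An ordering returns members of the family, so it must return each $f_V$ exactly, on a set of its own. This proves (b). •

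The next lemma is a counting form of the argument in [Erdős 1963].

**Lemma 6:** Let $j$ be large, and let $w=\lfloor\log j-3\log\log j\rfloor$. There is a tournament on $j$ vertices in which, for every set of at most $w$ vertices, at least $(\log j)^3/4$ other vertices beat every member of the set.

**Proof:** It suffices to consider sets of size $w$. In a random tournament, the number of vertices that beat all of a given set is binomial, with mean $(j-w)2^{-w}\ge(\log j)^3/2$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-(\log j)^3/16)$. There are at most $2^{(\log j)^2}$ sets, so a union bound applies. •

**Theorem 4:** Suppose $Y$ is not thin. There is $\gamma>0$ such that, for every integer $k\ge1$, some learnable family on a countable domain has

$$s_\gamma\le8k\qquad\text{and}\qquad D_{4\gamma}(m)\ge(1-o(1))\,k\log m.$$

**Proof:** Take two distinct points of $Y$, and let their distance be $10\gamma$. Since $Y$ is not thin, for each $j\ge1$ there is a set $C_j$ of $2^{kj}$ values with diameter at most $\gamma/j$. By the triangle inequality, one of the two chosen points is more than $4\gamma$ from all of $C_j$. Call it $b_j$.

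Let $X_j$ consist of $k$ disjoint copies of a tournament on $j$ vertices, taken from Lemma 6 when $j$ is large. Let $N(x)$ be the set of vertices that $x$ beats in its own copy. Let $\mathcal V$ contain all subsets of $X_j$. A point $x\notin V$ carries the message $V\cap N(x)$, and refutes $N(x)-V$. Condition (R1) is clear. Condition (R2) holds because two of any $k+1$ points lie in the same copy. Form the functions $f_V$ from $C_j$ and $b_j$.

Let $U$ be the disjoint union of the sets $X_j$. Let $F$ consist of the functions that equal some $f_V$ on one set $X_j$, and equal $b_i$ on every other $X_i$.

*Learnability.* Use the predictor of Lemma 5 on each $X_i$ separately. Fix a tolerance $\alpha>0$ and a target associated with $X_j$. All mistakes lie in $X_j$. If $\gamma/j\le\alpha$, there are at most $k$ $\alpha$-mistakes. Otherwise there are at most $|X_j|=kj<k\gamma/\alpha$. By Lemma 1, $F$ is learnable and $s_\gamma\le8k$.

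*Dimension.* The restriction $F|X_j$ is exactly $\{f_V\}$. Let $j$ be large, let $w$ be as in Lemma 6, and let $I\subseteq X_j$ have at most $kw$ points. Some copy of the tournament contains at most $w$ of them. At least $(\log j)^3/4$ vertices of that copy lie neither in $I$ nor in any $N(x)$ with $x\in I$. Their membership in $V$ has no effect on $f_V|I$. So the number of consistent sets of at most $kw$ examples is at most

$$(kj+1)^{kw}\,2^{\,kj-(\log j)^3/4}.$$

For large $j$ this is less than $2^{kj}=|\mathcal V|$. By Lemma 5, $\dim_{4\gamma}(F|X_j)>kw$. Now take $j=\lfloor m/k\rfloor$. •

Theorems 2, 3 and 4 answer our question.

**Corollary:** Learnability is equivalent to finite dimension, for all families with values in $Y$, if and only if $Y$ is thin. In every other space, the bound $D_{4\gamma}(m)=O(s_\gamma\log m)$ is optimal up to a constant factor.

For instance, a bounded set of real numbers is thin only when it is finite. The equivalence already fails for $Y=\{1,1/2,1/3,\dots\}$.

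## 6. Length Preserving Functions

Let $\Sigma=\{0,1\}$, and consider functions from $\Sigma^n$ to $\Sigma^n$. Lemma 4 with $m=2^n$ shows that, under any metric, a family learnable from polynomially many examples has polynomial dimension. In this sense Natarajan's remark on metrics is correct. We now show that a polynomial loss is unavoidable, although Theorem 1 loses only a constant factor.

The tournament construction is too wasteful for this purpose. Its messages have about one bit per point, so $n$-bit values give dimension only about $\log n$. We need short messages that refute many points.

### 6.1 Short Refutations

Suppose every two-element set $p\subseteq[M]$ is given a colouring $\chi_p:[M]\to[Q]$. Say that $p$ *cuts* $p'$ if $\chi_p$ gives different colours to the two elements of $p'$. Call the collection an *$(M,Q)$-scheme* if for all pairs $p,p'$, possibly equal, either $p$ cuts $p'$ or $p'$ cuts $p$.

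**Lemma 7:** If $M<G(q)$, there is an $(M,q^2)$-scheme.

**Proof:** Colour the grid graph with $q$ colours and no alternating rectangle. For $p=\{u,v\}$, let $\chi_p(x)$ list the colour of the edge from $(x,u)$ to $(x,v)$, and the colour of the edge from $(u,x)$ to $(v,x)$.

Let $p'=\{x,y\}$. The rectangle $p'\times p$ has two parallel sides of different colours. If these are the sides in rows $x$ and $y$, then $\chi_p(x)\ne\chi_p(y)$. If they are the sides in columns $u$ and $v$, then $\chi_{p'}(u)\ne\chi_{p'}(v)$. •

**Lemma 8:** Given an $(M,Q)$-scheme and an integer $r\ge1$, there is a refutation system of index 1 with $rM$ points, $M^r$ sets, and at most $MQ^r$ messages.

**Proof:** Let $X=[r]\times[M]$. For $v\in[M]^r$, take the set $V=\{(i,v_i):i\in[r]\}$. A point $(j,y)$ outside $V$ determines the pair $p=\{y,v_j\}$. Let its message be

$$\big(v_j,\ \chi_p(v_1),\dots,\chi_p(v_r)\big),$$

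and let it refute every $(i,z)$ with $\chi_p(z)\ne\chi_p(v_i)$. The point and its message determine $p$, and hence determine this set. Condition (R1) is clear.

Let $(j,y)$ and $(i,z)$ be distinct points outside $V$, with pairs $p=\{y,v_j\}$ and $p'=\{z,v_i\}$. If $p$ cuts $p'$, the first point refutes the second. If $p'$ cuts $p$, the second refutes the first. This gives (R2). •

### 6.2 The Lower Bound

Read a string in $\Sigma^n$ as a binary fraction in $[0,1)$, and measure distance by absolute difference.

**Theorem 5:** For all large $n$, there is a family $F_n$ of functions from $\Sigma^n$ to $\Sigma^n$ with the following properties.

(a) For every positive integer $h$, a sample of $h$ examples suffices for expected $2^{-n/2}$-error less than $1/h$.

(b) Any two members differ by more than $1/2$ at some point, and

$$\log|F_n|=\Omega\big(n^{8/5}/(\log n)^{1/5}\big).$$

(c) $\dim_{1/2}(F_n)=\Omega\big(n^{3/5}/(\log n)^{1/5}\big)$.

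Every family satisfying (a) has $\dim_{1/2}=O(n)$.

**Proof:** Let $\ell=\lfloor n/4\rfloor$ and $M=2^\ell$. Let $q$ be the least integer with $G(q)>M$. By Fact C,

$$\log q=O\big(n^{2/5}(\log n)^{1/5}\big).$$

Put $r=\lfloor\ell/(2\log q)\rfloor$. Lemmas 7 and 8 give a refutation system of index 1 with $rM\le2^n$ points and at most $2^{2\ell}$ messages. Identify its points with strings in $\Sigma^n$.

Let $C$ be the set of strings that begin with $\lceil n/2\rceil$ zeros, and let $b=1^n$. Then $|C|\ge2^{2\ell}$, the diameter of $C$ is less than $2^{-n/2}$, and $b$ is more than $1/2$ from $C$. Let $F_n$ consist of the functions $f_V$, extended by the value $b$ to the unused strings. Lemmas 5 and 1 give (a). Since $|F_n|=2^{r\ell}$, we have (b).

There are at most $2^{(2n+1)w}$ sets of at most $w$ examples. By Lemma 5,

$$\dim_{1/2}(F_n)\ge\frac{r\ell}{2n+1}=\Omega\Big(\frac n{\log q}\Big),\tag{2}$$

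which gives (c).

Finally, (a) implies $s_{1/8}\le8$. Theorem 2 with $m=2^n$ then bounds the dimension by $56n$. •

**Remark:** Dimension $\Omega(\sqrt n)$ can be obtained without Fact C. By [Erdős 1963], there is a tournament on $2^{O(\kappa)}$ vertices in which any $\kappa$ vertices are beaten by a common vertex. Identify the vertices with distinct elements of a field of size $Q=2^{O(\kappa)}$. Let $[M]$ index the polynomials of degree at most $\kappa$, so that $M=Q^{\kappa+1}$.

For a pair $p$ of polynomials, choose a vertex $c(p)$ that beats all the vertices at which the two agree, and let $\chi_p$ be evaluation at $c(p)$. If neither of $p,p'$ cut the other, then $c(p)$ and $c(p')$ would beat each other. So this is an $(M,Q)$-scheme. Use it in the proof above, with $r=\kappa$ a sufficiently small constant multiple of $\sqrt n$.

**Remark:** We have not closed the gap between $n^{3/5-o(1)}$ and $n$. By (2), an upper bound of $O(n^{1-\epsilon})$ for all families satisfying (a) would imply $\log G(q)=O((\log q)^{1/\epsilon})$. The upper bounds on $G(q)$ known to us, beginning with that of [Shelah 1988], are exponential in a power of $q$. In the other direction, a better lower bound on $G$ can be substituted directly into (2).

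## 7. Conclusion

Applied to finite restrictions, the width of an ordering characterizes learnability on arbitrary domains. Under the discrete metric it is equivalent to the DS dimension. Its finiteness is the right criterion exactly when the space of values is thin. In every other space the criterion is logarithmic growth, and the logarithm is needed because examples can carry information that the learner does not have to reproduce. For $n$-bit values the same effect separates dimension from sample size by a power of $n$. The best exponent lies between $3/5$ and $1$, and remains open.
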